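# Multi-parameter regularization with a roughly known noise covariance: a class of schemes that is complete up to a factor four

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a discretized linear ill-posed problem in which the only information on the noise is an upper bound for the trace of its covariance on each of several blocks of singular vectors. We give a family of multi-parameter schemes, indexed by one weight per block, whose error bounds hold with a prescribed confidence for any number of blocks and any index function. At this confidence, and in the worst case over all noise laws obeying the trace bounds, no estimator is essentially better. For each estimator, one member of the family has at most four times its error on all source sets of the discretized operator simultaneously.

We deduce an explicit test which decides, up to a factor $2\sqrt5$, which accuracies can be attained adaptively. The comparison extends, with $2\sqrt5$ in place of four, to monotone convex moment conditions on the squared noise coordinates. For a polynomially ill-posed diagonal problem with slowly growing blocks we determine exactly which asymptotic constants are attainable over an interval of smoothness indices.

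**AMS-Classification:** Primary 62G05; Secondary 62G20, 62C07, 65J20

**Keywords:** Multi-Parameter Regularization, Discrepancy Principle, Complete Class, Adaptation

## 1 Introduction

Let $A:\mathcal X\to\mathcal Y$ be a compact injective linear operator between real Hilbert spaces. Our task is to estimate $x_0\in\mathcal X$ from finitely many linear functionals of $Ax_0+\xi$, where $\xi$ is random noise. In applications such as satellite geodesy [KK02] the covariance $K_\xi^2$ of the noise is known only roughly.

Let $P_m$ be the orthogonal projection onto the span of the $m$ design elements. We assume that $B_m=P_mA$ has rank $m$ and write its singular value decomposition as
$$B_m=\sum_{i=1}^m s_i\langle\varphi_i,\cdot\rangle\psi_i,\qquad s_1\ge\dots\ge s_m>0 .$$
For $x\in\mathcal X$ put $x_i=\langle x,\varphi_i\rangle$ and $x^\perp=x-\sum_{i\le m}x_i\varphi_i$. From now on $\xi$ stands for $P_m\xi$. If the solution is $x$, the data $y=B_mx+\xi$ have the coordinates
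$$y_i=\langle y,\psi_i\rangle=s_ix_i+\xi_i,\qquad i=1,\dots,m. \tag{1}$$

Integers $0=m_0<\dots<m_{M+1}=m$ define blocks $I_n=\{m_n+1,\dots,m_{n+1}\}$. Let $Q_n$ be the orthogonal projection onto $\operatorname{span}\{\psi_i:i\in I_n\}$. Bauer and Pereverzev [BP05] use an approximate covariance $\widetilde K_\xi^2$ only through its block traces. With their constant $d_1$ and $\sigma_n^2=d_1^2\operatorname{tr}(Q_n\widetilde K_\xi^2Q_n)>0$, their assumption gives
$$\mathbb E\|Q_n\xi\|^2\le\sigma_n^2,\qquad n=0,\dots,M. \tag{2}$$
We regard the numbers $\sigma_n$ as known.

An index function is a continuous increasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. Put
$$\theta(t)=\Phi(t)\sqrt t,\qquad \varrho_n^2=\sum_{i\in I_n}\frac{\langle x_0,\varphi_i\rangle^2}{\Phi^2(s_i^2)} .$$
In [BP05] each block is treated by Tikhonov regularization and the balancing principle. Theorem 2.3 there bounds the error, for $x_0$ in the range of $\Phi(A^*A)$, by
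$$c\left(\Phi\big(\|(I-P_m)A\|^2\big)+\Big(\sum_{n=0}^M\varrho_n^2\,\Phi^2\big(\theta^{-1}(\tfrac{\kappa\sigma_n}{2\varrho_n})\big)\Big)^{1/2}\right),\qquad\kappa=4.55. \tag{3}$$
It requires $\Phi^2$ to be operator monotone, $\Phi^2((\theta^2)^{-1}(t))$ to be concave and $t/\Phi(t)$ to be non-decreasing. The stated probability is $(0.95)^M$. Without independence of the blocks, Chebyshev's inequality gives $1-0.05(M+1)$. Both numbers are below $1/2$ for $M\ge14$.

Later work gives strong results under more specific assumptions. For Gaussian white noise, adaptive minimax rates are attained by blockwise Stein rules [CT02] and by refined balancing [LW23]. Jahn [Jah21b, Jah22] obtains optimal rates and oracle inequalities in probability for white noise with independent, identically distributed coordinates. For known smoothness, general covariances are treated in [BHMR07], and exact mean square results under variance bounds are given in [Kri21, Osi24].

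Weighted residuals for parameter choice appear in [BM12]. The closest method to ours is that of [Jah21a], which builds on [HJP20] and applies the discrepancy principle to rescaled data of finite variance. For polynomially decaying singular values and variances it attains the Hölder rates up to an arbitrarily small loss in the exponent. To our knowledge, it has not been determined which accuracies can be attained simultaneously under (2) alone.

Our aim is to answer this question at a fixed confidence $1-\eta$, for arbitrary singular values, blocks and levels $\sigma_n$. In Section 2 we introduce schemes $\hat x_\lambda$ and strengthen (3). Our main result, Theorem 3.1, says that for every estimator there is a weight vector $\lambda$ for which $\hat x_\lambda$ is at most four times worse on all source sets of $B_m$ at once. Here errors are measured in the worst case over the noise laws satisfying (2). Section 4 treats other moment conditions, and Section 5 gives exact constants in a model problem.

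## 2 Multi-parameter regularization scheme

Fix $\eta\in(0,1)$ and put $\delta=\eta^{-1/2}$. Let $\Lambda$ be the set of vectors $\lambda=(\lambda_0,\dots,\lambda_M)$ with $\lambda_n\ge0$ and $\sum_n\lambda_n\le1$. For $\lambda\in\Lambda$ and $i\in I_n$ put
$$w_i=\frac{\lambda_n}{\sigma_n^2},\qquad\tau_i^2=w_is_i^2,\qquad \|y\|_\lambda^2=\sum_{i=1}^mw_iy_i^2=\sum_{n=0}^M\lambda_n\frac{\|Q_ny\|^2}{\sigma_n^2}.$$
For $0<t\le\infty$ define
$$h_i(t)=\min\{1,\tau_i^2/t\},\qquad R_ty=\sum_{i=1}^m h_i(t)\,\frac{y_i}{s_i}\,\varphi_i .$$
On the block $I_n$, the coordinates of $R_ty$ are $s_iy_i/\max\{s_i^2,\alpha_n\}$ with $\alpha_n=t\sigma_n^2/\lambda_n$. Thus we use one parameter per block, as in [BP05], but replace $s_i^2+\alpha_n$ by $\max\{s_i^2,\alpha_n\}$. This filter is known, see [Tau98, FR12].

The discrepancy $\|y-B_mR_ty\|_\lambda$ is continuous in $t$ and vanishes for small $t$. It is strictly increasing where it is positive, and it tends to $\|y\|_\lambda$ as $t\to\infty$. If $\|y\|_\lambda\le\delta$ we put $\hat t=\infty$. Otherwise $\hat t$ is the unique solution of $\|y-B_mR_ty\|_\lambda=\delta$. Our estimator is
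$$\hat x_\lambda=R_{\hat t}\,y .$$

To describe its error, let
$$H(x)=\{z\in\mathcal X:\ |z_i|\le|x_i|\text{ for }i\le m,\ \ z^\perp=cx^\perp\text{ for some }|c|\le1\}$$
be the hyperrectangle spanned by $x$ (compare [DLM90]), and put
$$\omega_\lambda(x,\delta)=\max\{\|z\|:\ z\in H(x),\ \|B_mz\|_\lambda\le\delta\},$$
$$b_\lambda(x,t)=\|x^\perp\|^2+\sum_{i=1}^m(1-h_i(t))x_i^2 .$$
The problem defining $\omega_\lambda^2$ is a linear program in the variables $z_i^2$. Dualizing its constraint with the multiplier $1/t$, as is usual in optimal recovery [MM79], gives for every $\delta>0$
$$\omega_\lambda^2(x,\delta)=\inf_{t>0}\big(\delta^2/t+b_\lambda(x,t)\big). \tag{4}$$

The following deterministic lemma refines the usual analysis of the discrepancy principle, for which see [NST03].

**Lemma 2.1**
*Let $y=B_mx+\xi$ with $\|\xi\|_\lambda\le\delta$. Then for every $0<t<\infty$*
$$\|\hat x_\lambda-x\|^2\le4\delta^2/t+b_\lambda(x,t), \tag{5}$$
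$$\|\hat x_\lambda-x\|\le\big(\delta^2/t+b_\lambda(x,t)\big)^{1/2}+\|R_t\xi\| . \tag{6}$$

*Proof.* Put $f_i=h_i(\hat t)$, $\hat x_i=f_iy_i/s_i$ and $r_i=(1-f_i)y_i$. Then $\|r\|_\lambda\le\delta$, with equality if $\hat t<\infty$. Substituting $\xi_i=y_i-s_ix_i$ and expanding gives
$$\hat x_i-x_i=\frac{\xi_i-r_i}{s_i},\qquad (\hat x_i-x_i)^2+\frac{f_i}{s_i^2}(r_i^2-\xi_i^2)=(1-f_i)(x_i^2-\hat x_i^2). \tag{7}$$
These identities hold for any numbers $f_i$.

Suppose first that $\hat t\le t$. If $f_i<1$, then $f_i/s_i^2=w_i/\hat t$. If $f_i=1$, then $r_i=0$ and $f_i/s_i^2\le w_i/\hat t$. Therefore
$$\sum_i\frac{f_i}{s_i^2}(r_i^2-\xi_i^2)\ge\frac{\|r\|_\lambda^2-\|\xi\|_\lambda^2}{\hat t}\ge0 .$$
Summing (7) yields $\|\hat x_\lambda-x\|^2\le b_\lambda(x,\hat t)\le b_\lambda(x,t)$, which implies both claims.

Now let $\hat t>t$ and write $h_i=h_i(t)\ge f_i$. We have
$$\hat x_i-x_i=h_i\frac{\xi_i}{s_i}-(1-h_i)x_i-(h_i-f_i)\frac{y_i}{s_i}.$$
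Since $h_i-f_i\le h_i(1-f_i)$, it follows that
$$\Big|\hat x_i-x_i-h_i\frac{\xi_i}{s_i}\Big|\le h_i\frac{|r_i|}{s_i}+(1-h_i)|x_i| . \tag{8}$$
Convexity and $h_i/s_i^2\le w_i/t$ give, for $u\ge0$,
$$\Big(h_i\frac u{s_i}+(1-h_i)|x_i|\Big)^2\le\frac{w_iu^2}t+(1-h_i)x_i^2 .$$
We apply this to (8) and sum over $i$. The choice $u=|r_i|$ gives (6). The choice $u=|r_i|+|\xi_i|$ gives (5), because the vector with these coordinates has $\|\cdot\|_\lambda$-norm at most $2\delta$. ∎

**Theorem 2.2**
*Assume (2) and let $\lambda\in\Lambda$. With probability at least $1-\eta\sum_n\lambda_n\ge1-\eta$ we have, for all $x_0\in\mathcal X$,*
$$\|\hat x_\lambda-x_0\|\le\omega_\lambda(x_0,2\delta)\le2\,\omega_\lambda(x_0,\delta).$$

*Proof.* By (2), $\mathbb E\|\xi\|_\lambda^2\le\sum_n\lambda_n$. Markov's inequality gives $\mathbb P\{\|\xi\|_\lambda>\delta\}\le\eta\sum_n\lambda_n$. On the complementary event, (4) and (5) give the first inequality. The second follows by replacing $z$ with $z/2$ in the definition of $\omega_\lambda$. ∎

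We now put this bound into the form (3).

**Theorem 2.3**
*Assume (2) and let $\lambda\in\Lambda$. With probability at least $1-\eta$ we have, for every $x_0$ and every index function $\Phi$,*
$$\|\hat x_\lambda-x_0\|^2\le\|x_0^\perp\|^2+17\sup\Big\{\sum_{n=0}^M\varrho_n^2\,\Phi^2\big(\theta^{-1}(\tfrac{\kappa_n\sigma_n}{2\varrho_n})\big):\ \kappa_n\ge0,\ \sum_{n=0}^M\lambda_n\kappa_n^2\le\frac1\eta\Big\}, \tag{9}$$
*where terms with $\varrho_n=0$ are zero. If $x_0=\Phi(A^*A)v$ and $t/\Phi(t)$ is non-decreasing, then*
$$\|x_0^\perp\|\le\sqrt2\,\|v\|\,\Phi\big(\|(I-P_m)A\|^2\big). \tag{10}$$

*Proof.* Let $z\in H(x_0)$ with $\|B_mz\|_\lambda\le2\delta$, and put $\kappa_n=\|Q_nB_mz\|/(2\sigma_n)$. Then $\sum_n\lambda_n\kappa_n^2\le1/\eta$. If $\kappa_n\varrho_n=0$, then $z$ vanishes on $I_n$. Otherwise let $\alpha=\theta^{-1}(\kappa_n\sigma_n/(2\varrho_n))$. Separating the indices with $s_i^2\le\alpha$ from the others gives
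$$\sum_{i\in I_n}z_i^2\le\varrho_n^2\Phi^2(\alpha)+\frac{4\kappa_n^2\sigma_n^2}\alpha=17\varrho_n^2\Phi^2(\alpha).$$
So (9) follows from Theorem 2.2.

The proof of (10) is a standard argument in the spirit of [PV90]. Let $\Pi x=x^\perp$ and $\gamma=\|(I-P_m)A\|$. If $\gamma=0$, then $B_m=A$ is injective and $\Pi=0$. So let $\gamma>0$. Since $\Pi A^*P_m=0$,
$$\|\Pi A^*A\|=\|\Pi A^*(I-P_m)A\|\le\gamma^2 .$$
Split $v=v'+v''$ according to the parts of the spectrum of $A^*A$ in $[0,\gamma^2]$ and in $(\gamma^2,\infty)$. Then $\|\Phi(A^*A)v'\|\le\Phi(\gamma^2)\|v'\|$. Moreover $\Phi(A^*A)v''=A^*Au$ with $\|u\|\le\gamma^{-2}\Phi(\gamma^2)\|v''\|$. Hence $\|\Pi x_0\|\le\Phi(\gamma^2)(\|v'\|+\|v''\|)$, which proves (10). ∎

**Remark**
For $\eta=0.05$ and $\lambda_n=1/(M+1)$, the constraint in (9) says that the root mean square of the $\kappa_n$ is at most $\sqrt{20}<4.55$. The confidence is then 95% for every $M$. The supremum cannot be replaced by a fixed value $\kappa_n=\kappa$, see Corollary 3.2.

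The bound (3) itself is also recovered under weaker assumptions. Apply the scheme to each block separately, with the discrepancy level $\kappa\sigma_n$ for $\|Q_n\cdot\|$. On the event $\{\|Q_n\xi\|\le\kappa\sigma_n\text{ for all }n\}$ used in [BP05], the same proof gives (9) with all $\kappa_n=\kappa$. Neither concavity nor operator monotonicity is needed, and this part of the bound does not saturate.

## 3 Completeness of the family

An estimator is a Borel map $T$ from the range of $P_m$ to $\mathcal X$. Let $\mathcal N$ be the class of all noise laws satisfying (2). The error of $T$ at $x$ is
$$e(T,x)=\inf\big\{r\ge0:\ \mathbb P\{\|T(B_mx+\xi)-x\|>r\}\le\eta\text{ for all laws in }\mathcal N\big\}.$$

For lower bounds we use the smaller class $\mathcal N_0$ of laws which satisfy (2) with equality and are invariant under sign changes of individual coordinates. Such noise is centered, its coordinates are uncorrelated, and its block traces are known exactly. Let $e_0(T,x)\le e(T,x)$ be the error defined with $\mathcal N_0$ in place of $\mathcal N$.

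A constant estimator has no error at one point, so a pointwise comparison of estimators is impossible. We therefore put
$$\bar e_0(T,x)=\sup_{z\in H(x)}e_0(T,z).$$
We call $S\subset\mathcal X$ solid if $H(x)\subset S$ for all $x\in S$. Every source set $\{\Phi(B_m^*B_m)v:\|v\|\le\varrho\}$ is solid. If the design consists of singular vectors of $A$, so are the source sets of $A$.

**Theorem 3.1**
*For every estimator $T$ there is $\lambda\in\Lambda$ such that, for all $x\in\mathcal X$,*
$$\omega_\lambda(x,\delta)\le e_0(T,0)+\bar e_0(T,x). \tag{11}$$
*Consequently $e(\hat x_\lambda,x)\le4\,\bar e_0(T,x)$ for all $x$, and*
$$\sup_{x\in S}e(\hat x_\lambda,x)\le4\sup_{x\in S}e_0(T,x)\qquad\text{for all solid sets }S .$$

The proof combines comparison with the smoothest solution, as in Lepskii's lower bound [Lep90], with the separation argument behind sharp Chebyshev inequalities [Isi62].

*Proof.* Consider the set
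$$\mathcal Z=\{z\in\mathcal X:\ \|z\|>e_0(T,0)+\bar e_0(T,z)\}.$$
We shall find $\lambda\in\Lambda$ with $\|B_mz\|_\lambda\ge\delta$ for all $z\in\mathcal Z$. If $\mathcal Z$ is empty, any $\lambda$ will do.

*Step 1.* The class $\mathcal N_0$ contains a law with $\mathbb P\{\xi=0\}>\eta$. To obtain one, take $0<\gamma<1-\eta$ and a vector $u$ with $\|Q_nu\|^2=\sigma_n^2/\gamma$ for all $n$. With probability $\gamma$ let $\xi$ be $u$ with independent random signs on its coordinates, and otherwise let $\xi=0$. It follows that
$$\|T(B_mz)-z\|\le e_0(T,z)\qquad\text{for all }z\in\mathcal X .$$
Let $z\in\mathcal Z$, and let $z'$ arise from $z$ by changing the signs of some of $z_1,\dots,z_m$. Then $z'\in H(z)$ and $\|z'\|=\|z\|$, so
$$\|T(B_mz')\|\ge\|z\|-\bar e_0(T,z)>e_0(T,0). \tag{12}$$

*Step 2.* Put $q(z)=\big(\eta\|Q_nB_mz\|^2/\sigma_n^2\big)_{n=0}^M$. We claim that the convex hull of $q(\mathcal Z)$ does not meet $O=(-\infty,1)^{M+1}$.

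Suppose that a finite convex combination $\sum_jp_jq(z^j)$ with $z^j\in\mathcal Z$ lies in $O$. Then there is $p\in(\eta,1)$ with
$$c_n:=p\sum_jp_j\|Q_nB_mz^j\|^2\le\sigma_n^2\qquad\text{for all }n.$$
Choose $u$ with $(1-p)\|Q_nu\|^2=\sigma_n^2-c_n$ for all $n$. Draw $B_mz^j$ with probability $pp_j$ and $u$ with probability $1-p$, and multiply the coordinates by independent random signs. The resulting law belongs to $\mathcal N_0$.

Let the solution be $0$. With probability at least $p>\eta$, the data are one of finitely many vectors $B_mz'$ satisfying (12). This contradicts the definition of $e_0(T,0)$ and proves the claim.

*Step 3.* The set $O$ is open and convex. Hence there is $\lambda\ne0$ with
$$\lambda\cdot q(z)\ge\sup_{q\in O}\lambda\cdot q\qquad\text{for all }z\in\mathcal Z .$$
The supremum is finite, so all $\lambda_n\ge0$. After normalizing to $\sum_n\lambda_n=1$, the supremum equals $1$. Thus $\|B_mz\|_\lambda\ge\delta$ on $\mathcal Z$.

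*Step 4.* Let $z\in H(x)$ with $\|B_mz\|_\lambda\le\delta$, and let $0<c<1$. Then $cz\notin\mathcal Z$ and $H(cz)\subset H(x)$. Hence $c\|z\|\le e_0(T,0)+\bar e_0(T,x)$, and letting $c\to1$ proves (11). The other claims follow from Theorem 2.2 and $0\in H(x)$. ∎

A first consequence is that the dependence on $M$ in the theorem of [BP05] cannot be removed by any method.

**Corollary 3.2**
*Let $\Phi(t)=\sqrt t$. Suppose that an estimator $T$ satisfies*
$$e_0(T,x_0)^2\le C^2\sum_{n=0}^M\varrho_n^2\,\Phi^2\big(\theta^{-1}(\tfrac{\kappa\sigma_n}{2\varrho_n})\big)$$
*for all $x_0$ with $x_0^\perp=0$. Then $C^2\kappa\ge2\sqrt{(M+1)/\eta}$.*

*Proof.* Here $\theta(t)=t$, so the right-hand side equals $\frac12C^2\kappa\sum_n\varrho_n\sigma_n$. It vanishes at $0$ and increases with the moduli of the coordinates of $x_0$.

Take $\lambda$ from Theorem 3.1, a block with $\lambda_n\le1/(M+1)$, and $i\in I_n$. Let $x_0=c\varphi_i$ with $c=\sigma_ns_i^{-1}\sqrt{(M+1)/\eta}$. Then $\|B_mx_0\|_\lambda\le\delta$ and $\varrho_n=c/s_i$. Now (11) gives $c^2\le\frac12C^2\kappa\,c\,\sigma_n/s_i$, which is the claim. ∎

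Next we choose the weights explicitly. Consider an arbitrary family of source sets
$$X_j=\{\Phi_j(B_m^*B_m)v:\|v\|\le\varrho^{(j)}\}$$
with desired accuracies $\Delta_j>0$. With $\inf\emptyset=\infty$, put
$$u_i=\inf\{\Delta_j:\ \varrho^{(j)}\Phi_j(s_i^2)>\Delta_j\},\qquad V_n=\max_{i\in I_n}\frac{\sigma_n^2}{s_i^2u_i^2}\in[0,\infty].$$

**Theorem 3.3**

*(a) If $\sum_nV_n\le\eta$, then the weights $\lambda_n=V_n/\eta$ give $e(\hat x_\lambda,x)\le\sqrt5\,\Delta_j$ for all $j$ and all $x\in X_j$.*

*(b) If some estimator satisfies $e_0(T,x)\le\Delta_j/2$ for all $j$ and all $x\in X_j$, then $\sum_nV_n\le\eta$.*

*Proof.* (a) The weights give $\tau_i\ge\delta/u_i$. Let $t=\delta^2/\Delta_j^2$. If $h_i(t)<1$, then $u_i>\Delta_j$, and therefore $\varrho^{(j)}\Phi_j(s_i^2)\le\Delta_j$. Thus $b_\lambda(x,t)\le\Delta_j^2$ on $X_j$. Now apply (5) on the event $\{\|\xi\|_\lambda\le\delta\}$.

(b) Theorem 3.1 gives $\lambda\in\Lambda$ with $\omega_\lambda(x,\delta)\le\Delta_j$ on every $X_j$. For $x=\varrho^{(j)}\Phi_j(s_i^2)\varphi_i$ this reads
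$$\min\{\varrho^{(j)}\Phi_j(s_i^2),\ \delta/\tau_i\}\le\Delta_j .$$
Hence $\delta/\tau_i\le u_i$ for all $i$, that is, $\lambda_n\ge V_n/\eta$ for all $n$. Summation gives the claim. ∎

**Remark**
Independence of the blocks does not remove these obstructions. Let $\eta<1/4$, and define the errors and $\mathcal Z$ using the sign-invariant laws in $\mathcal N$ with independent blocks. This class contains $\xi=0$, so (12) still holds. Let $c_n$ be the infimum of $\|B_mz\|$ over those $z\in\mathcal Z$ which are multiples of some $\varphi_i$ with $i\in I_n$.

Suppose $\sum_n\sigma_n^2/c_n^2>2\eta$. Then we can pick such vectors $z^n$, for some of the blocks, and numbers $0\le p_n\le\sigma_n^2/\|B_mz^n\|^2$ with $\sum_np_n=2\eta$. Let the blocks of $\xi$ independently equal $\pm B_mz^n$ with probability $p_n/2$ each, and zero otherwise. Exactly one block is non-zero with probability at least $2\eta(1-2\eta)>\eta$. As in Step 2, this contradicts (12).

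So $\lambda_n=\sigma_n^2/(2\eta c_n^2)$ defines an element of $\Lambda$. Step 4 then gives (11), with $\delta/\sqrt2$ in place of $\delta$, for all multiples of a single $\varphi_i$. Corollary 3.2 and Theorem 3.3(b) use only such vectors. They therefore hold for this class with $2\eta$ in place of $\eta$ in their conclusions.

## 4 Other information on the noise

Write $y^2=(y_1^2,\dots,y_m^2)$. Let $g_0,\dots,g_N:[0,\infty)^m\to[0,\infty)$ be continuous, convex and non-decreasing in each variable, with $g_k(0)=0$. In this section (2) is replaced by
$$\mathbb E\,g_k(\xi^2)\le1,\qquad k=0,\dots,N. \tag{13}$$
This covers traces over overlapping or nested blocks, moments $\mathbb E\|Q_n\xi\|^p$ with $p\ge2$, sub-Gaussian bounds and combinations of these.

Let $e(T,x)$ now refer to all laws satisfying (13), and put $\bar e(T,x)=\sup_{z\in H(x)}e(T,z)$. For $\lambda\in[0,\infty)^{N+1}$ with $\sum_k\lambda_k\le1$ define
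$$\mathcal C_\lambda=\Big\{q\in[0,\infty)^m:\sum_k\lambda_kg_k(q)\le\frac1\eta\Big\},$$
$$\omega^g_\lambda(x)=\max\{\|z\|:z\in H(x),\ (B_mz)^2\in\mathcal C_\lambda\}.$$
The set $\mathcal C_\lambda$ is closed and convex, and it is stable under decreasing coordinates.

We now choose one parameter per coordinate, by a convex program. Let $\hat q$ maximize
$$F(q)=\sum_{i:\,y_i\ne0}\frac1{s_i^2}\Big(q_i-\frac{2q_i^{3/2}}{3|y_i|}\Big)$$
over all $q\in\mathcal C_\lambda$ with $q_i=0$ whenever $y_i=0$. Each summand is strictly concave, increases on $[0,y_i^2]$ and then decreases to $-\infty$. Hence $\hat q$ exists, is unique and satisfies $\hat q_i\le y_i^2$. It is continuous in $y$ on each set where the pattern of zero coordinates is fixed, so it is Borel measurable.

Put $f_i=1-\sqrt{\hat q_i}/|y_i|$ if $y_i\neq0$, and $f_i=0$ otherwise. The estimator is
$$\hat x^g_\lambda=\sum_{i=1}^mf_i\,\frac{y_i}{s_i}\,\varphi_i .$$

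**Theorem 4.1**
*Under (13), $e(\hat x_\lambda^g,x)\le\sqrt5\,\omega_\lambda^g(x)$ for all $\lambda$ and $x$. For every estimator $T$ there is $\lambda$ such that, for all $x$,*
$$\omega^g_\lambda(x)\le e(T,0)+\bar e(T,x),\qquad\text{and hence}\qquad e(\hat x^g_\lambda,x)\le2\sqrt5\,\bar e(T,x).$$

*Proof.* By Markov's inequality, $\xi^2\in\mathcal C_\lambda$ with probability at least $1-\eta$. We work on this event. The residual $r_i=(1-f_i)y_i$ satisfies $r^2=\hat q$. For $y_i\ne0$ we have $\partial F/\partial q_i(\hat q)=f_i/s_i^2$. Test the optimality of $\hat q$ against the feasible point with coordinates $\xi_i^2\mathbf 1_{\{y_i\ne0\}}$. This gives
$$\sum_i\frac{f_i}{s_i^2}(r_i^2-\xi_i^2)\ge0 .$$

Let $D_i$ be the common value of the two sides of the second identity in (7). Then
$$\|\hat x_\lambda^g-x\|^2\le\|x^\perp\|^2+\sum_iD_i .$$
The right side of that identity gives $D_i\le x_i^2$. Its left side gives
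$$D_i\le\frac{(\xi_i-r_i)^2+r_i^2}{s_i^2}\le\frac{3r_i^2+2\xi_i^2}{s_i^2}.$$
Choose $z\in H(x)$ with $z^\perp=x^\perp$ and $z_i^2=\min\{x_i^2,(3r_i^2+2\xi_i^2)/(5s_i^2)\}$. Since $\frac35r^2+\frac25\xi^2\in\mathcal C_\lambda$, also $(B_mz)^2\in\mathcal C_\lambda$. Therefore $\|\hat x^g_\lambda-x\|^2\le5\|z\|^2\le5\,\omega_\lambda^g(x)^2$.

For the second claim we repeat the proof of Theorem 3.1 with $e,\bar e$ in place of $e_0,\bar e_0$ and with $q(z)=\big(\eta\,g_k((B_mz)^2)\big)_{k=0}^N$. In Step 1 we use $\xi=0$. In Step 2 we choose $p\in(\eta,1)$ with $p\sum_jp_jg_k((B_mz^j)^2)\le1$ for all $k$, and take $u=0$. The resulting law satisfies (13). Step 3 yields $\sum_k\lambda_kg_k((B_mz)^2)\ge1/\eta$ on $\mathcal Z$. Step 4 applies because convexity and $g_k(0)=0$ give $g_k(c^2q)\le c^2g_k(q)$ for $0<c<1$. ∎

## 5 A model problem

We return to (2) and show that the factor four can disappear asymptotically. The setting is as follows.

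- $A$ has singular values $s_i=i^{-b}$ with $b>0$, and the design consists of its singular vectors.
- The blocks come from a fixed infinite sequence $(m_n)$ with $m_{n+1}/m_n\to1$. Blocks of size one are allowed.
- $\sigma_n^2=\sum_{i\in I_n}\nu_i$ with $\nu_i=\varepsilon^2i^{2(\beta-b)-1}$ and $\beta>0$. The traces of white noise correspond to $\beta=b+1/2$.
- $m$ is the first $m_n$ with $m_n\ge\varepsilon^{-1/\beta}$, and $L=\ln(1/\varepsilon)$.
- The source sets are $X_a=\{x:\sum_{i\ge1}i^{2a}x_i^2\le\varrho^2\}$ for $a\in[a_0,a_1]$, where $0<a_0<a_1$.

For a positive continuous function $p$ on $[a_0,a_1]$ put
$$\Delta_\varepsilon(a)=\varrho^{\frac\beta{a+\beta}}\Big(\frac{\varepsilon^2L}{\eta\,p(a)}\Big)^{\frac a{2(a+\beta)}},\qquad J(p)=\int_{a_0}^{a_1}\frac{p(a)}{(a+\beta)^2}\,da .$$

**Theorem 5.1**
*In this setting, with $\eta$ and $\varrho$ fixed, there are estimators $T_\varepsilon$ with*
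$$\limsup_{\varepsilon\to0}\ \sup_{a\in[a_0,a_1]}\ \sup_{x\in X_a}\frac{e(T_\varepsilon,x)}{\Delta_\varepsilon(a)}\le1 \tag{14}$$
*if and only if $J(p)\le1$. They can be taken of the form $\hat x_\lambda$. The condition remains necessary if $e$ is replaced by $e_0$.*

*Proof.* Write $\Delta=\Delta_\varepsilon(a)$ and define $k=k_\varepsilon(a)$ by $\varrho k^{-a}=\Delta$. Then, uniformly in $a$,
$$\Delta^2=\frac{\delta^2\varepsilon^2L\,k^{2\beta}}{p(a)},\qquad\frac{\ln k}L=\frac1{a+\beta}+o(1). \tag{15}$$

*Sufficiency.* First let $J(p)<1$. Choose a positive continuous function $P$ on $[0,\infty)$, constant beyond $1/\beta$, such that
$$P\big(1/(a+\beta)\big)>p(a)\ \text{ on }[a_0,a_1],\qquad\int_0^{1/\beta}P(u)\,du<1 .$$
Put $w_i^0=P(\ln i/L)/(L\,i\,\nu_i)$, and let $w_i$ be the maximum of $w^0$ over the block containing $i$. Uniformly in $L\ge1$, the ratio $w_i/w_i^0$ is bounded and tends to $1$ as $i\to\infty$. The corresponding weights $\lambda_n=\sum_{i\in I_n}w_i\nu_i$ therefore satisfy
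$$\sum_n\lambda_n\to\int_0^{1/\beta}P(u)\,du<1 .$$

For given $a$, define $t$ by $\delta^2/t=\frac a{a+\beta}\Delta^2$. By (15),
$$\frac{\tau_i^2}t=\frac{w_i}{w_i^0}\cdot\frac{P(\ln i/L)}{p(a)}\cdot\frac a{a+\beta}\Big(\frac ki\Big)^{2\beta}. \tag{16}$$
Put $h_i(t)=0$ for $i>m$. We claim that for small $\varepsilon$, all $a$ and all $i\ge1$,
$$1-h_i(t)\le\frac\beta{a+\beta}\Big(\frac ik\Big)^{2a}. \tag{17}$$
Fix a large constant $R$, independent of $a$ and $\varepsilon$. For $i>Rk$ the right side is at least $1$. For $i<k/R$, (16) gives $h_i(t)=1$. In the remaining range, (15) shows that $i\le m$ and $P(\ln i/L)\ge p(a)$ for small $\varepsilon$. There (17) follows from (16) and the weighted arithmetic-geometric mean inequality
$$\frac a{a+\beta}\Big(\frac ki\Big)^{2\beta}+\frac\beta{a+\beta}\Big(\frac ik\Big)^{2a}\ge1 .$$

By (17), $b_\lambda(x,t)\le\frac\beta{a+\beta}\Delta^2$ on $X_a$. Hence $\delta^2/t+b_\lambda(x,t)\le\Delta^2$.

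Indices within a block have bounded ratios. So (2), (15) and (16) give
$$\mathbb E\|R_t\xi\|^2\le\sum_n\sigma_n^2\max_{i\in I_n}\frac{h_i(t)^2}{s_i^2}\le C\varepsilon^2\sum_ii^{2\beta-1}\min\{1,(k/i)^{4\beta}\}\le\frac{C'\Delta^2}L,$$
with constants independent of $a$, $\varepsilon$ and the noise law. By (6) and Markov's inequality, the error exceeds $(1+L^{-1/4})\Delta$ with probability at most $\eta\sum_n\lambda_n+C'L^{-1/2}$. This is below $\eta$ for small $\varepsilon$, which proves (14).

If $J(p)=1$, apply the result to $(1-\gamma)p$. This multiplies $\Delta$ by at most $(1-\gamma)^{-1/2}$. Then let $\gamma\to0$ sufficiently slowly as $\varepsilon\to0$.

*Necessity.* Suppose (14) holds with $e_0$, and take $\lambda=\lambda(\varepsilon)$ from Theorem 3.1. Fix a small $\gamma>0$. Since $0\in X_{a_1}$, we have $e_0(T_\varepsilon,0)=o(\Delta_\varepsilon(a))$ uniformly for $a\le a_1-\gamma$. So for small $\varepsilon$, (11) gives
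$$\omega_\lambda(x,\delta)\le(1+\gamma)\Delta_\varepsilon(a)\qquad\text{for }x\in X_a,\ a\in[a_0,a_1-\gamma]. \tag{18}$$

Consider an integer $i$ with
$$\frac{\ln i}L\in U_\gamma:=\Big[\frac1{a_1-\gamma+\beta}+\gamma,\ \frac1{a_0+\beta}-\gamma\Big].$$
Then $i\le m$. By (15) and the intermediate value theorem, for small $\varepsilon$ there is $a\in[a_0,a_1-\gamma]$ with $i=(1+2\gamma)^{-1/a}k_\varepsilon(a)$. It satisfies $1/(a+\beta)=\ln i/L+o(1)$, uniformly in $i$.

The element $x=\varrho i^{-a}\varphi_i\in X_a$ has norm $(1+2\gamma)\Delta$, and $\omega_\lambda(x,\delta)=\min\{\|x\|,\delta/\tau_i\}$. Thus (18) forces $\delta/\tau_i\le(1+\gamma)\Delta$. With (15) we obtain
$$w_i\nu_i=\tau_i^2\varepsilon^2i^{2\beta-1}\ge(1+2\gamma)^{-2-2\beta/a_0}\,\frac{p(a)}{L\,i}.$$
Now $\sum_iw_i\nu_i=\sum_n\lambda_n\le1$. Summing over these $i$ and letting $\varepsilon\to0$ gives
$$\int_{U_\gamma}p(1/u-\beta)\,du\le(1+2\gamma)^{2+2\beta/a_0}.$$
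Letting $\gamma\to0$ yields $J(p)\le1$. ∎

### 5.1 Discussion

We close with three observations.

- Under (2), the design of an adaptive method reduces, up to a factor four on solid sets, to the choice of one weight per block. The weights distribute the failure probability $\eta$ over the blocks. In the model problem the trade-off is exact: accuracy gained at one smoothness index is paid for at others, according to $J(p)\le1$.
- The criterion in Theorem 5.1 does not depend on the blocks, as long as $m_{n+1}/m_n\to1$. For blocks of size one, $\mathcal N_0$ prescribes the whole covariance. In this model, knowing only the block traces therefore costs nothing asymptotically, not even in the constant.
- Our lower bounds concern the worst case over all laws with the given moments, at a fixed confidence. They do not apply to smaller classes such as Gaussian white noise, where [CT02, LW23] obtain better adaptive rates. As in [BP05], upper bounds for the block traces must be available.
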